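# Robust error-term-scale estimate for arbitrary designs and proportionally many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scale estimator which weights the order statistics of squared regression residuals is studied for an arbitrary $n\times p$ design of full rank, with up to $k$ observations replaced adversarially. The errors are i.i.d. with a bounded density known up to scale, no moments are assumed, and the weight function vanishes near 1. For clean data and an even density strictly decreasing on $[0,\infty)$, the estimator based on least weighted squares is consistent if and only if $p=o(n)$, and $\sqrt n$-consistent if and only if $p=\mathcal O(\sqrt n)$. We remove this barrier by capping the residuals and computing the normalizing constant from the design. With suitable weights and cap, and without symmetry, the error is of order $n^{-1/2}+k/n$ whenever $p/n\le a_1$, $k/n\le a_2$ and $a_1+2a_2<1$. This rate is optimal for normal errors, and no regression-invariant estimator works when $p+2k\ge n$. Under the above shape condition the new estimator is asymptotically normal for $p=o(n)$ and $k=o(\sqrt n)$.

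*AMS subject classifications:* Primary 62J05; secondary 62F35.

*Keywords and phrases:* robustness, scale estimator, least weighted squares, many regressors, minimax rate.

Write $x\wedge y$ for the minimum of two numbers, $\|\cdot\|$ for the Euclidean norm and $v_J$ for the restriction of $v\in R^n$ to a set of coordinates $J$. For unknown $\beta^0\in R^p$ and $\sigma>0$ we consider the linear regression model

$$Y=X\beta^0+\sigma\varepsilon. \tag{1}$$

We observe a *$k$-contamination* $(Y^*,X^*)$, i.e. data which differ from $(Y,X)$ in at most $k$ rows. The choice of these rows and of their new values may be randomized and may depend on all the data. The number $k$ is unknown.

**Conditions $\mathcal C1$** The design $X$ is a nonrandom $n\times p$ matrix of rank $p\ge1$. The variables $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with a known distribution function (d.f.) $F$, whose density $f$ is bounded by $U$.

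**Remark 1** If $F$ has variance one, $\sigma^2$ is the variance of the error terms. Random designs independent of $\varepsilon$ are covered by conditioning. Full rank is used only in the necessity part of Theorem 2 and in Theorem 5(ii).

A scale-equivariant and regression-invariant estimator of $\sigma$ is needed to studentize robust regression estimators (Bickel [1]). Generalizing the trimmed estimator of Croux and Rousseeuw [8], Víšek [20] proposed a weighted sum of the ordered squared residuals, divided by a constant depending on $F$. He proved that it inherits consistency and $\sqrt n$-consistency from the estimator of $\beta^0$. His theorems concern fixed $p$, clean data, Lipschitz weights, and i.i.d. regressors and errors with finite second moments. For fixed $p$, asymptotic representations of other residual scales go back to Welsh [21].

When $p$ grows, the residuals become too small. Mammen [11] showed that the bias of their empirical d.f. can dominate its fluctuations once $p^2/n\to\infty$. For least squares with an intercept and otherwise arbitrary designs, Chen and Lockhart [3] obtained the classical limit of the residual empirical process when $p^3\log^2p/n\to0$. Smucler [18] gives consistency of the S-scale when $p/n\to0$. Pison et al. [15] and Maronna and Yohai [12] proposed finite-sample corrections of robust scales, supported by simulations.

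Under contamination, Finocchio et al. [9] estimate $\sigma$ in sparse regression at a rate which grows with the number of active regressors. Without regressors the rate $n^{-1/2}+k/n$ is known, see Chen et al. [4] and Comminges et al. [7]. González Cázares and Jaramillo [10] study weighted order statistics in that setting.

We first replace the theorems of [20], for weights vanishing near 1, by finite-sample bounds valid for every design (Theorem 1). For symmetric, strictly unimodal errors we then find exactly how fast $p$ may grow (Theorem 2). The main result is Theorem 3: a calibrated version of the estimator attains the rate of the model *without regressors*, even when $p$ is a fixed fraction of $n$ and the design contains arbitrary leverage points. We know of no earlier robust scale estimator for which this has been proved. Theorem 4 gives its limit distribution for $p=o(n)$ and symmetric, strictly unimodal errors. Theorem 5 gives the lower bounds.

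## Weighting the order statistics for an arbitrary design

**Conditions $\mathcal C2$** The function $w:[0,1]\to[0,1]$ is nonincreasing and right-continuous, $w(0)=1$, and $\{w>0\}=[0,b)$ for some $b\in(0,1)$.

Put $w_i=w((i-1)/n)$, so that exactly $h=\lceil nb\rceil$ weights are positive. For $r\in R^n$ with ordered squares $r_{(1)}^2\le\dots\le r_{(n)}^2$ and for $K\in(0,\infty]$, let

$$Q_K(r)=\sum_{i=1}^n w_i\,(r_{(i)}^2\wedge K),\qquad Q=Q_\infty .$$

Let $G$ be the d.f. of $\varepsilon_1^2$ and $q_\alpha$ its lower $\alpha$-quantile. Put $\gamma=\int_0^b w(u)q_u\,du$ and $r(\beta)=Y^*-X^*\beta$.

**Definition 1** (Víšek [20]) Put $\hat\sigma^2(\beta)=Q(r(\beta))/(n\gamma)$. Any minimizer $\hat\beta$ of $Q(r(\beta))$ is a *least weighted squares* (LWS) estimator. We write $T=Q(r(\hat\beta))$ and $\hat\sigma^2_{LWS}=T/(n\gamma)$.

By the rearrangement inequality, $Q(r)$ is the smallest weighted sum of squares over all assignments of $w_1,\dots,w_n$ to the coordinates. In particular, $\hat\beta$ exists.

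**Remark 2** The constant $\gamma$ is printed in [20] with $w(F(|r|))$. There $F$ has to be read as the d.f. of $|\varepsilon_1|$, as formula (21) of that paper shows. Our conditions admit discontinuous weights, such as those of least trimmed squares. They exclude the case $b=1$, allowed in [20], in which a single outlier can destroy the estimator.

Some of the results need a condition on the shape of $f$.

**Conditions $\mathcal C3$** The density $f$ is even and strictly decreasing on $[0,\infty)$.

Fix $\eta$ with $0<\eta<b\wedge(1-b)$. The letters $c,C$ denote positive constants depending only on $F,w,\eta$, and on $K$ when a finite $K$ has been fixed. They never depend on $n,p,k$ or $X$. In proving upper bounds and Theorem 2 we take $\beta^0=0$ and $\sigma=1$, by passing to $(Y^*-X^*\beta^0)/\sigma$. Then $r(\beta)$ agrees with $\varepsilon-X\beta$ outside $k$ coordinates.

Let $V$ be the column space of $X$ and put

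$$D(v)=\sum_{i=1}^n (v_i^2\wedge1),\qquad D_\beta=D\big(X(\beta-\beta^0)/\sigma\big).$$

Choose $B>0$ with $P(|\varepsilon_1|>B)\le\eta/4$ and put $K_1=(B+1)^2$, so that $K_1>q_b$. By Hoeffding's inequality, the event $\mathcal A$ that at most $\eta n/2$ of the $|\varepsilon_i|$ exceed $B$ has probability at least $1-e^{-\eta^2n/8}$. At most $D(v)$ coordinates of $v$ exceed 1 in absolute value. Hence, on $\mathcal A$,

$$k+D_\beta\le(1-b-\eta)n\quad\Longrightarrow\quad r^2_{(h)}(\beta)\le K_1\ \text{ and }\ Q(r(\beta))=Q_{K_1}(r(\beta)). \tag{2}$$

Let $\mu$ be the probability measure on $(0,b]$ with $\mu((u,1])=w(u)$, and define

$$\rho(x)=\int\big(x^2\wedge q_\alpha-(1-\alpha)q_\alpha\big)\,d\mu(\alpha),\qquad L_n=\frac1{n\gamma}\sum_{i=1}^n(\rho(\varepsilon_i)-\gamma).$$

The integrand, evaluated at $x=\varepsilon_1$, has mean $\int_0^\alpha q_u\,du$. Thus $E\rho(\varepsilon_1)=\gamma$. Since $\rho$ is bounded, $\sqrt nL_n$ converges in distribution to $N(0,\Sigma)$, where $\Sigma=\operatorname{var}\rho(\varepsilon_1)/\gamma^2>0$.

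Finally, let $G_n$ be the empirical d.f. of the $\varepsilon_i^2$ and $d_n=\sup|G_n-G|$. By Massart [13],

$$P(nd_n^2>t)\le2e^{-2t}. \tag{3}$$

Our starting point is a standard variational formula for trimmed sums (cf. Rockafellar and Uryasev [16]).

**Lemma 1** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold and $K_1\le K<\infty$. Then

$$Q_K(r)=\int\max_{0\le\tau\le K}\Big\{\sum_i (r_i^2\wedge\tau)-(n-\lceil n\alpha\rceil)\tau\Big\}\,d\mu(\alpha), \tag{4}$$

and the maximum is attained at $\tau=r^2_{(\lceil n\alpha\rceil)}\wedge K$. Moreover:

(a) $|Q_K(r)-Q_K(\bar r)|\le\max_{0\le\tau\le K}|\sum_i(r_i^2\wedge\tau-\bar r_i^2\wedge\tau)|$. In particular, changing one coordinate changes $Q_K$ by at most $K$.

(b) $Q_K(r)\ge\sum_i\rho(r_i)$.

(c) $|Q_K(\varepsilon)-n\gamma|\le K(1+nd_n)$. Under $\mathcal C3$ also $Q_K(\varepsilon)\le\sum_i\rho(\varepsilon_i)+C(1+nd_n^2)$.

*Proof:* For $\tau\le K$ we have $\sum_i(r_i^2\wedge\tau)\le\sum_{i\le j}(r_{(i)}^2\wedge K)+(n-j)\tau$, with equality at $\tau=r_{(j)}^2\wedge K$. Since $w_i=\mu\{\alpha:\lceil n\alpha\rceil\ge i\}$, this gives (4), and hence (a). Taking $\tau=q_\alpha$ gives (b).

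For $r=\varepsilon$, the expression in braces equals $n\int_0^\tau(\alpha-G_n(x))\,dx$ plus a number in $[0,K]$. With $G$ in place of $G_n$, this integral is maximal at $\tau=q_\alpha$, where it equals $\int_0^\alpha q_u\,du$. This proves the first part of (c).

Under $\mathcal C3$ the density of $G$ is at least some $g>0$ on $(0,K]$. Therefore

$$\int_{q_\alpha}^\tau(\alpha-G_n(x))\,dx\le d_n|\tau-q_\alpha|-\frac g2(\tau-q_\alpha)^2\le\frac{d_n^2}{2g}.$$

It remains to note that $\sum_i\rho(\varepsilon_i)=n\int\int_0^{q_\alpha}(\alpha-G_n(x))\,dx\,d\mu(\alpha)$. □

The next two lemmas control the effect of fitting $p$ coefficients, with no condition on leverage and no logarithmic loss. For $J\subset\{1,\dots,n\}$ put

$$\ell_i(J)=\sup_{v\in V}\frac{v_i^2}{\|v_J\|^2}\in[0,\infty],\qquad 0/0=0.$$

Lemma 2 is a version of the leverage bound of Cohen et al. [6]. Its use in Lemma 3 is in the spirit of the sampling method of Clarkson and Shor [5].

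**Lemma 2** Let $J$ be the random subset of a set $I\subset\{1,\dots,n\}$ which contains each element independently with probability $\pi>0$. Then $E\sum_{i\in I}(\ell_i(J)\wedge1)\le2p/\pi$.

*Proof:* The numbers $\ell_i(J)$, $i\in J$, form the diagonal of the orthogonal projection onto $\{v_J:v\in V\}$. So each is at most 1 and their sum is at most $p$. For $i\notin J$ we have $\ell_i(J\cup\{i\})=\ell_i(J)/(1+\ell_i(J))$, read as 1 if $\ell_i(J)=\infty$. Thus in both cases $\ell_i(J)\wedge1\le2\ell_i(J\cup\{i\})$.

The set $J\cup\{i\}$ is independent of the event $\{i\in J\}$. Hence $E\ell_i(J\cup\{i\})=\pi^{-1}E[\mathbf 1\{i\in J\}\ell_i(J)]$ for $i\in I$. Now sum over $i$. □

We shall use symmetrization and the following standard facts, in which $\xi_i$ are independent random signs and $C$ is absolute. See [2] for the first three and [14] for the last.

* *Contraction.* If the $\varphi_i$ are 1-Lipschitz and $\varphi_i(0)=0$, then $E\sup_v|\sum\xi_i\varphi_i(v_i)|\le2E\sup_v|\sum\xi_iv_i|$.
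* *VC bound.* For a class of subsets $A$ of an $N$-point set with VC dimension at most $d$, where $d\ge1$, we have $E\sup_A|\sum_{i\in A}\xi_i|\le C\sqrt{dN}$.
* *Convex concentration.* If $W$ is a convex $L$-Lipschitz function of $\xi$, then $Ee^{\lambda W}\le e^{\lambda EW+C\lambda^2L^2}$ for $\lambda>0$.
* *Talagrand's inequality.* Let $W$ be the supremum, over a countable class, of the absolute values of sums of centered functions of independent variables. If the summands are bounded by 2 and each sum has variance at most $R$, then $P(W>2EW+C\sqrt{Rx}+Cx)\le e^{-x}$.

By continuity, the suprema below may be taken over countable sets.

**Lemma 3** Let Conditions $\mathcal C1$ hold. Let $\chi$ be an even 1-Lipschitz function with values in $[0,1]$, nondecreasing on $[0,\infty)$. Denote by $Z(v)$ the sum $\sum_i[\chi(\varepsilon_i-v_i)-\chi(\varepsilon_i)]$ minus its mean. For each $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that for $t\ge1$, with probability at least $1-e^{-t}$,

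$$|Z(v)|\le\delta D(v)+C_\delta(p+t)\qquad\text{for all }v\in V.$$

*Proof:* The constants $C$ in this proof are absolute. For $R\ge2p$ put $V_R=\{v\in V:D(v)\le R\}$. We first show that

$$E\sup_{v\in V_R}|Z(v)|\le C\sqrt{pR}. \tag{5}$$

Fix $\varepsilon$ and put $\varphi_i(x)=\chi(\varepsilon_i-x)-\chi(\varepsilon_i)$, so that $\sum_i\varphi_i(v_i)^2\le D(v)$. By symmetrization it suffices to bound the mean of $W=\sup_{V_R}|\sum_i\xi_i\varphi_i(v_i)|$.

Call $J$ *admissible* if $\sum_{i=1}^n(\ell_i(J)\wedge1)\le12R$. Let $W_J$ be the supremum defining $W$, restricted to those $v\in V_R$ with $\|v_J\|^2\le4p$. For admissible $J$ we split the sum according to the set $S=\{i:\ell_i(J)>1\}$, which has at most $12R$ elements.

For $i\notin S$ there is a vector $u_i$ with $\|u_i\|^2=\ell_i(J)$ and $v_i=u_i'v_J$ for all $v\in V$. By contraction, these coordinates contribute to $EW_J$ at most

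$$4\sqrt p\;E\Big\|\sum_{i\notin S}\xi_iu_i\Big\|\le4\sqrt{12pR}.$$

For the coordinates in $S$, write $\chi(y)=\chi(0)+\int\mathbf 1\{|y|>x\}\,d\nu(x)$, where $\nu$ is a measure on $[0,\infty)$ of mass at most 1. For fixed $x$, the sets $\{i\in S:\varepsilon_i-v_i>x\}$, $v\in V$, are positivity sets of functions from a space of dimension at most $p+1$. So their VC dimension is at most $p+1$, and the same holds for the sets $\{i\in S:\varepsilon_i-v_i<-x\}$. By the VC bound, $S$ contributes at most $C\sqrt{pR}$.

Since $W_J$ is convex and $\sqrt R$-Lipschitz in $\xi$, we conclude that

$$Ee^{\lambda W_J}\le\exp\big(C\lambda\sqrt{pR}+C\lambda^2R\big)\qquad\text{for admissible }J. \tag{6}$$

Now let $J$ contain each of $1,\dots,n$ independently with probability $\pi=p/R\le1/2$. Fix $v\in V_R$ and put $I=\{i:|v_i|\le1\}$. The complement of $I$ has at most $R$ elements, so $P(J\subset I)\ge(1-\pi)^R\ge e^{-2p}$. Given $J\subset I$, the mean of $\|v_J\|^2$ is at most $\pi R=p$. By Lemma 2, the conditional mean of $\sum_{i=1}^n(\ell_i(J)\wedge1)$ is at most $R+2R$.

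By Markov's inequality, with probability at least $e^{-2p}/2$ the set $J$ is admissible and $\|v_J\|^2\le4p$. As this holds for every $v\in V_R$, we get for every $\xi$

$$e^{\lambda W}\le2e^{2p}\,E_J\big[\mathbf 1\{J\text{ admissible}\}\,e^{\lambda W_J}\big].$$

Jensen's inequality and (6) give $EW\le(2p+\log2)/\lambda+C\sqrt{pR}+C\lambda R$. The choice $\lambda=\sqrt{p/R}$ proves (5).

Apply Talagrand's inequality with $R_j=2^j(p+t)$ and $x=t+j$, for $j\ge1$. With probability at least $1-e^{-t}$, for all $j$,

$$\sup_{V_{R_j}}|Z|\le C(p+t)\sqrt{2^j(1+j)}\le\frac\delta2R_j+C_\delta(p+t).$$

For given $v$, the first $j$ with $D(v)\le R_j$ satisfies $R_j\le2(D(v)+p+t)$. This proves the lemma. □

**Lemma 4** Let Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$ hold and $t\ge1$. With probability at least $1-Ce^{-t}$ we have $nd_n^2\le t$, $|Q_{K_1}(\varepsilon)-n\gamma(1+L_n)|\le Ct$ and, for all $v\in V$,

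$$cD(v)-C(p+t)\le Q_{K_1}(\varepsilon-v)-Q_{K_1}(\varepsilon)\le C\big(D(v)+p+t+\log n\big). \tag{7}$$

*Proof:* The first two assertions follow from (3) and Lemma 1(b),(c).

For $\tau=a^2\in(0,K_1]$, $a>0$, consider the even function $\psi_\tau(x)=E[(\varepsilon_1-x)^2\wedge\tau-\varepsilon_1^2\wedge\tau]$. The expression under the expectation is at most $\tau$, and also at most $(x^2-2x\varepsilon_1)\mathbf 1\{|\varepsilon_1|\le a\}$. By symmetry, $\psi_\tau(x)\le K_1(x^2\wedge1)$. For $x>0$,

$$\psi_\tau'(x)=-2\int_{x-a}^{x+a}(y-x)f(y)\,dy=2\int_0^ay\,[f(x-y)-f(x+y)]\,dy>0.$$

For $0<x<a$, the first of these expressions gives

$$\psi'_\tau(x)=2xP(|\varepsilon_1-x|<a)-2\int_{a-x}^{a+x}yf(y)\,dy\ge2x\big[P(|\varepsilon_1-x|<a)-2af(a-x)\big].$$

As $x\downarrow0$, the bracket tends to $2\int_0^a(f(y)-f(a-))\,dy>0$. Hence $\inf_{x\ne0}\psi_\tau(x)/(x^2\wedge1)>0$. Putting $\tau=q_\alpha$ and integrating with respect to $\mu$, we get

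$$E\rho(\varepsilon_1-x)-\gamma\ge c\,(x^2\wedge1).$$

Lemma 3 with $\chi=(\rho-\rho(0))/(2K_1)$ and small $\delta$ now yields

$$\sum_i\rho(\varepsilon_i-v_i)\ge\sum_i\rho(\varepsilon_i)+cD(v)-C(p+t).$$

Together with Lemma 1(b),(c), this gives the left inequality in (7).

For the right inequality, apply Lemma 3 to $\chi(y)=(y^2\wedge\tau)/(2K_1)$ for $\tau=jK_1/n$, $j=1,\dots,n$, with $t+\log n$ in place of $t$. Since $0\le\psi_\tau(x)\le K_1(x^2\wedge1)$, with probability at least $1-e^{-t}$ we have, for all these $\tau$ and all $v\in V$,

$$\Big|\sum_i\big[(\varepsilon_i-v_i)^2\wedge\tau-\varepsilon_i^2\wedge\tau\big]\Big|\le C\big(D(v)+p+t+\log n\big).$$

Rounding an arbitrary $\tau\in[0,K_1]$ to the grid changes the sum by at most $2K_1$. Lemma 1(a) finishes the proof. □

**Theorem 1** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold and $1\le t\le cn$. With probability at least $1-Ce^{-t}$, simultaneously for all $k$, all $k$-contaminations and all $\beta$ with $k+D_\beta\le(1-b-\eta)n$,

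$$\Big|\frac{\hat\sigma^2(\beta)}{\sigma^2}-1\Big|\le C\Big(\sqrt{\frac{D_\beta+t}{n}}+\frac kn\Big). \tag{8}$$

If $\mathcal C3$ also holds, then in the same sense

$$\Big|\frac{\hat\sigma^2(\beta)}{\sigma^2}-1-L_n\Big|\le C\,\frac{D_\beta+p+k+t+\log n}{n}. \tag{9}$$

*Proof:* Put $v=X\beta$. On $\mathcal A$, (2) and Lemma 1(a) give $|Q(r(\beta))-Q_{K_1}(\varepsilon-v)|\le kK_1$. Also

$$|Q_{K_1}(\varepsilon-v)-Q_{K_1}(\varepsilon)|\le2K_1\sum_i(|v_i|\wedge1)\le2K_1\sqrt{nD(v)}.$$

So (8) follows from Lemma 1(c) and (3). Using Lemma 4 instead gives (9). □

**Remark 3** In the setting of [20], $D_\beta\le\mathcal O_p(n)\|\beta-\beta^0\|^2$. For weights with $b<1$, (8) therefore contains Theorems 1 and 2 of [20]. In the same setting and under $\mathcal C3$, (9) shows that any estimator of $\beta^0$ with error $o_p(n^{-1/4})$ already yields an asymptotically normal scale estimator.

For LWS no assumption on the quality of the fit is needed.

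**Lemma 5** Let Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$ hold, $t\ge1$ and $p+k+t\le cn$. On the intersection of $\mathcal A$ with the event of Lemma 4, every $k$-contamination satisfies

$$D_{\hat\beta}\le C(p+k+t),\qquad\Big|\frac{\hat\sigma^2_{LWS}}{\sigma^2}-1-L_n\Big|\le C\,\frac{p+k+t}{n},$$

and $\inf_\beta Q_K(r(\beta)/\sigma)=T/\sigma^2$ for all $K\ge K_1$.

*Proof:* Let $\mathcal B$ be the set of all $\beta$ with $Q_{K_1}(r(\beta))\le Q_{K_1}(r(0))$. By Lemma 1(a) and the left inequality in (7), $D_\beta\le C(p+k+t)$ on $\mathcal B$. For small $c$, (2) then shows that $Q(r(\beta))=Q_{K_1}(r(\beta))$ on $\mathcal B$. Hence $Q$ and $Q_{K_1}$, and all $Q_K$ between them, have the same infimum $T$ over $\beta$.

Since $Q_{K_1}(r(\hat\beta))\le T\le Q_{K_1}(r(0))$, we have $\hat\beta\in\mathcal B$. Finally,

$$Q_{K_1}(\varepsilon)-C(p+t)-kK_1\le T\le Q_{K_1}(\varepsilon)+kK_1,$$

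and $Q_{K_1}(\varepsilon)$ is within $Ct$ of $n\gamma(1+L_n)$. □

**Theorem 2** Let Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$ hold and $k=0$. Then for every sequence of designs, with $p=p_n$:

(i) $\hat\sigma^2_{LWS}$ is weakly consistent if and only if $p=o(n)$;

(ii) it is $\sqrt n$-consistent if and only if $p=\mathcal O(\sqrt n)$;

(iii) $\sqrt n(\hat\sigma^2_{LWS}/\sigma^2-1)\to N(0,\Sigma)$ in distribution if and only if $p=o(\sqrt n)$.

*Proof:* Sufficiency follows from Lemma 5.

For necessity, let $H$ be the orthogonal projection onto $V$. Let $\omega_i$ be the weight belonging to the rank of $\varepsilon_i^2$, and put $z_i=\omega_i\varepsilon_i$. For $v\in V$,

$$T\le\sum_i\omega_i(\varepsilon_i-v_i)^2\le Q(\varepsilon)-2z'v+\|v\|^2.$$

Taking $v=Hz$ gives $T\le Q(\varepsilon)-z'Hz$.

Given the $|\varepsilon_i|$, the signs of the $\varepsilon_i$ are independent and symmetric. On $\mathcal A$, which depends only on the $|\varepsilon_i|$, we have $z_i^2\le K_1$. There $\sum_{i\ne j}H_{ij}z_iz_j$ has conditional mean zero and conditional variance at most $2K_1^2\sum H_{ij}^2=2K_1^2p$.

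With probability tending to one, $G_n(q_{b/2})\le3b/4$, and then

$$\sum_iH_{ii}z_i^2\ge w(3b/4)^2\sum_iH_{ii}\,\varepsilon_i^2\,\mathbf 1\{\varepsilon_i^2\le q_{b/2}\}.$$

The last sum has mean $cp$ and variance at most $Cp$. So, if $p\to\infty$, Chebyshev's inequality gives $z'Hz\ge cp$ with probability tending to one. By (2), (3) and Lemma 1, $Q(\varepsilon)=n\gamma(1+L_n)+\mathcal O_p(1)$. Therefore, with probability tending to one,

$$\sqrt n\,(\hat\sigma^2_{LWS}-1)\le\sqrt nL_n-cp/\sqrt n .$$

If the condition in (i), (ii) or (iii) fails, pass to a subsequence along which $p/n$ is bounded away from zero, $p/\sqrt n\to\infty$, or $p/\sqrt n$ is bounded away from zero, respectively. The last inequality then contradicts the respective property. □

## Calibrating the estimator to the design

Theorem 2 shows that the divisor $n\gamma$ is too large when $p\gg\sqrt n$. We replace it by the mean of the statistic at the given design, and we cap the squared residuals. Calibration by the finite-sample distribution follows the idea of Pison et al. [15], whose factors do not depend on the observed design. Solving for the scale inside a bounded loss is the device of S-estimators (Rousseeuw and Yohai [17]).

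**Definition 2** For an $n\times p$ matrix $A$ put $m_K(A)=E\inf_\beta Q_K(\varepsilon-A\beta)$. The *calibrated estimator* is

$$\tilde\sigma_K^2=\inf\Big\{s>0:\ \inf_\beta Q_K\big(r(\beta)/\sqrt s\big)\le m_K(X^*)\Big\}.$$

Here the nonrandom function $m_K$ is evaluated at the observed, possibly contaminated, design. Replacing $Y^*$ by $\lambda Y^*+X^*\beta$ with $\lambda>0$ multiplies $\tilde\sigma^2_K$ by $\lambda^2$, so the estimator is scale-equivariant and regression-invariant. The number $m_K$ plays the role of the degrees of freedom: for $w\equiv1$, $K=\infty$ and errors with mean zero and variance one, $m_K(X)$ would equal $n-p$.

Conditions $\mathcal C3$ are not needed for the next lemma and theorem.

**Lemma 6** Under Conditions $\mathcal C1$ there is $\kappa=\kappa(U,\eta)>0$ with the following property. For any fixed subspace $V\subset R^n$ of dimension at most $p$, with probability at least $1-e^{-n}$,

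$$\|\varepsilon_S-v_S\|^2\ge\kappa n\qquad\text{for all }v\in V\text{ and all }S\text{ with }|S|\ge p+\eta n/2.$$

*Proof:* Fix $S$. Let the rows of a matrix $A$ form an orthonormal basis of the orthogonal complement of $\{v_S:v\in V\}$. There are $d\ge\eta n/2$ rows, and $\min_v\|\varepsilon_S-v_S\|=\|A\varepsilon_S\|$.

By the Cauchy–Binet formula, the squared $d\times d$ minors of $A$ sum to one. So one minor is at least $2^{-n/2}$ in absolute value. Conditioning on the errors outside its columns, we see that $A\varepsilon_S$ has a density bounded by $2^{n/2}U^d$. A ball of radius $\sqrt{\kappa n}$ in $R^d$ has volume at most $(18\kappa n/d)^{d/2}$. Hence, for small $\kappa$,

$$P(\|A\varepsilon_S\|^2<\kappa n)\le2^{n/2}(36U^2\kappa/\eta)^{\eta n/4}\le2^{-n}e^{-n}.$$

Now sum over $S$. □

**Theorem 3** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold. There is $K_0=K_0(F,w,\eta)$ such that the following holds for every fixed $K\in[K_0,\infty)$ and $1\le t\le\eta^2n/8$. With probability at least $1-4e^{-t}$, simultaneously for all $k$ satisfying

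$$p+k\le(b-\eta)n,\qquad k\le(1-b-\eta)n, \tag{10}$$

and all $k$-contaminations,

$$\Big|\frac{\tilde\sigma_K^2}{\sigma^2}-1\Big|\le C\Big(\sqrt{\frac tn}+\frac kn\Big). \tag{11}$$

The constant $C$ depends only on $F,w,\eta$ and $K$.

*Proof:* Put $w_*=w(b-\eta/4)>0$ and $\Lambda=w_*\eta K/4$. By dominated convergence, $E(\varepsilon_1^2\wedge K)/K\to0$ as $K\to\infty$. So we may choose $K_0\ge2K_1$ such that

$$\Lambda>\max\{K_1,\,E(\varepsilon_1^2\wedge K)\}\qquad\text{for all }K\ge K_0. \tag{12}$$

We work on the intersection of $\mathcal A$ with the event of Lemma 6, and study the function

$$M(\theta)=\inf_\beta Q_K\big(\sqrt\theta\,r(\beta)\big),\qquad\theta\ge0.$$

It is nondecreasing and concave, being an infimum of such functions. By (2) with $\beta=0$,

$$0\le M(\theta)\le\theta K_1n. \tag{13}$$

Hence $M$ is continuous on $[0,\infty)$. We claim that

$$M(\theta_2)\ge\min\big\{\Lambda n,\ M(\theta_1)+w_*\kappa n(\theta_2-\theta_1)\big\}\qquad\text{for }0\le\theta_1<\theta_2. \tag{14}$$

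Let $j=\lceil(b-\eta/2)n\rceil$ and fix $\beta$. By (10), at least $j-k\ge p+\eta n/2$ of the $j$ smallest squared residuals belong to uncontaminated rows. Lemma 6 therefore gives $\sum_{i\le j}r_{(i)}^2(\beta)\ge\kappa n$. Further, $w_i\ge w_*$ for $i\le\lfloor(b-\eta/4)n\rfloor+1$, and more than $\eta n/4$ of these indices are at least $j$. There are two cases.

* If $\theta_2r_{(j)}^2(\beta)>K$, the terms with these indices $i\ge j$ are all capped, so $Q_K(\sqrt{\theta_2}\,r(\beta))\ge\Lambda n$.
* Otherwise the first $j$ terms are uncapped at both $\theta_1$ and $\theta_2$, so $Q_K(\sqrt{\theta_2}\,r(\beta))\ge Q_K(\sqrt{\theta_1}\,r(\beta))+w_*\kappa n(\theta_2-\theta_1)$.

Taking the infimum over $\beta$ proves (14).

Next we bound $m^*=m_K(X^*)$. Let $A$ be any fixed $n\times p$ matrix. The proof of (14) used only the event of Lemma 6. Applied to clean data with design $A$ and with $\theta_1=0$, $\theta_2=1$, it gives

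$$m_K(A)\ge(1-e^{-n})(\Lambda\wedge w_*\kappa)\,n\ge cn.$$

Taking $\beta=0$ and using (12) gives $m_K(A)\le nE(\varepsilon_1^2\wedge K)<\Lambda n$. These bounds are deterministic and hold for every $A$, so $cn\le m^*<\Lambda n$.

By (14) and continuity, the equation $M(\theta)=m^*$ has exactly one solution $\tilde\theta$, and $\tilde\sigma_K^2=1/\tilde\theta$. By (13), $\tilde\theta\ge c$. By (12) and (13), $M(1)<\Lambda n$. Hence (14), applied to the pair $1,\tilde\theta$, gives $w_*\kappa n|\tilde\theta-1|\le|M(1)-m^*|$. Thus

$$|\tilde\sigma_K^2-1|\le C\,|M(1)-m^*|/n. \tag{15}$$

Finally, put $T_K(\varepsilon)=\inf_{v\in V}Q_K(\varepsilon-v)$, which has mean $m_K(X)$. Lemma 1(a) gives

$$|M(1)-T_K(\varepsilon)|\le kK,\qquad|m^*-m_K(X)|\le kK.$$

It also shows that changing one $\varepsilon_i$ changes $T_K(\varepsilon)$ by at most $K$. By the bounded differences inequality (see [2]), $|T_K(\varepsilon)-m_K(X)|\le K\sqrt{nt/2}$ with probability at least $1-2e^{-t}$. Substituting into (15) proves (11). The three events used depend only on $\varepsilon$, and their complements have total probability at most $4e^{-t}$. □

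**Corollary 1** Let Conditions $\mathcal C1$ hold and let $a_1,a_2\ge0$ satisfy $a_1+2a_2<1$. Take $w$ satisfying $\mathcal C2$ with $b=(1+a_1)/2$, and a sufficiently large fixed $K$. Then

$$\tilde\sigma_K^2/\sigma^2-1=\mathcal O_p(n^{-1/2}+k/n),$$

uniformly over all designs with $p\le a_1n$ and all $k$-contaminations with $k\le a_2n$.

*Proof:* Inequalities (10) hold with $\eta=(1-a_1-2a_2)/3$. □

**Remark 4** For standard normal errors, $k=0$ and $p\le(b-\eta)n$, it is enough to change the divisor. The estimator $\tilde\sigma^2_\infty=T/m_\infty(X)$ is unbiased, with variance at most $4\sigma^4/m_\infty(X)\le C\sigma^4/n$. Indeed, for $\sigma=1$ the variable $\sqrt T$ is an infimum of 1-Lipschitz functions of $\varepsilon$. The Gaussian Poincaré inequality [2] gives $\operatorname{var}T\le E\|\nabla T\|^2\le4ET$, and $m_\infty\ge m_{K_0}\ge cn$.

**Remark 5** The cap cannot be omitted from Theorem 3. Let $\varepsilon_i$ be uniform on $[9,11]$, $\sigma=1$, $\beta^0=0$, $p=1$ and $w=\mathbf 1_{[0,3/4)}$, with $n$ divisible by 4. Put $X_i=1$ for $i\le3n/4$ and $X_i=N$ otherwise. The choice $\beta=10$ shows that $m_\infty(X)\le3n/4$.

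Now replace $Y_1$ by $N$. If $|\beta|\le1$, the first $3n/4$ absolute residuals are at least 8, so $Q\ge32n$. If $|\beta|>1$, the last $n/4$ absolute residuals and one of the first two are at least $(N-11)/2$. For large $N$ we again have $Q\ge32n$. Thus one outlier makes $\tilde\sigma_\infty^2>40$.

The calibration also extends the range of asymptotic normality from $p=o(\sqrt n)$ to $p=o(n)$. The limit is the same as if $\beta^0$ were known.

**Theorem 4** Let Conditions $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$ hold and fix $K\in[K_0,\infty)$. Consider any sequence of designs with $p=o(n)$ and of $k$-contaminations with $k=o(\sqrt n)$. Then $\tilde\sigma_K^2=T/m_K(X^*)$ with probability tending to one, and

$$\tilde\sigma_K^2/\sigma^2-1=L_n+o_p(n^{-1/2}).$$

In particular, $\sqrt n(\tilde\sigma_K^2/\sigma^2-1)\to N(0,\Sigma)$ in distribution.

*Proof:* Let $\mathcal E$ be the event of Lemma 5 with $t=\log n$, so that $P(\mathcal E)\to1$. We have $Q_K(\sqrt\theta\,r)=\theta Q_{K/\theta}(r)$ and $K\ge2K_1$. Hence, on $\mathcal E$, $M(\theta)=\theta T$ for $\theta\le2$. Since $\tilde\theta\to1$ in probability by Theorem 3, the first assertion follows.

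Put $\Delta(\varepsilon)=T_K(\varepsilon)-\sum_i\rho(\varepsilon_i)$. Although $\Delta$ may be much larger than $\sqrt n$ in absolute value, we show that its variance is $o(n)$. Let $\varepsilon^{(i)}$ be $\varepsilon$ with $\varepsilon_i$ replaced by an independent copy $\bar\varepsilon_i$. The Efron–Stein inequality [2] states that

$$\operatorname{var}\Delta\le E\sum_i\big(\Delta(\varepsilon^{(i)})-\Delta(\varepsilon)\big)_+^2. \tag{16}$$

Each difference is at most $2K$, so the complement of $\mathcal E$ contributes $o(n)$.

On $\mathcal E$, Lemma 5 for clean data provides $v\in V$ with $T_K(\varepsilon)=Q_K(\varepsilon-v)$ and $D(v)\le n\delta_n$, where $\delta_n=C(p+\log n)/n\to0$. Put $r=\varepsilon-v$ and $\bar r=\varepsilon^{(i)}-v$. Apart from at most $1+n\delta_n^{1/2}$ indices $l$, we have $|\bar r_l-\varepsilon_l|\le\delta_n^{1/4}$. So the empirical d.f. of the $\bar r_l^2$ differs from $G$ uniformly by at most

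$$\zeta_n=\sqrt{(\log n)/n}+2U\delta_n^{1/4}+\delta_n^{1/2}+1/n\to0.$$

Let $\tau_\alpha=\bar r^2_{(\lceil n\alpha\rceil)}\wedge K$. As $G$ is continuous and $K>q_b$, it follows that $|G(\tau_\alpha)-\alpha|\le\zeta_n$ for $0<\alpha\le b$. The density of $G$ is bounded below on $(0,K]$, so $|\tau_\alpha-q_\alpha|\le C\zeta_n$. Using $\tau_\alpha$ in (4) for both $\bar r$ and $r$, we obtain

$$\begin{aligned}T_K(\varepsilon^{(i)})-T_K(\varepsilon)&\le Q_K(\bar r)-Q_K(r)\le\int(\bar r_i^2\wedge\tau_\alpha-r_i^2\wedge\tau_\alpha)\,d\mu(\alpha)\\&\le\rho(\bar\varepsilon_i-v_i)-\rho(\varepsilon_i-v_i)+C\zeta_n.\end{aligned}$$

Since $\rho$ is bounded and Lipschitz, this gives

$$\Delta(\varepsilon^{(i)})-\Delta(\varepsilon)\le C(|v_i|\wedge1)+C\zeta_n.$$

On $\mathcal E$, the sum in (16) is therefore at most $Cn(\delta_n+\zeta_n^2)$. Hence $\operatorname{var}\Delta=o(n)$, and

$$T_K(\varepsilon)-m_K(X)=n\gamma L_n+\Delta-E\Delta=n\gamma L_n+o_p(\sqrt n).$$

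By Lemma 5, the bounded variable $T_K(\varepsilon)/n$ tends to $\gamma$ in probability, so $m_K(X)/n\to\gamma$. On $\mathcal E$ we have $T=M(1)=T_K(\varepsilon)+\mathcal O(k)$, and always $m^*=m_K(X)+\mathcal O(k)$. Substituting into $\tilde\sigma^2_K-1=(T-m^*)/m^*$ completes the proof. □

## Optimality of the rate and of the range

Both lower bounds below hold for every design. The first uses the standard two-point arguments, cf. Tsybakov [19] and Chen et al. [4].

**Theorem 5** Let Conditions $\mathcal C1$ hold and $k\le n$.

(i) Let $F$ be standard normal, $\beta^0=0$ and $1\le t\le n$. For every estimator $s^2$ there are $\sigma\in[1,2]$ and a $k$-contamination such that

$$P\Big(\Big|\frac{s^2}{\sigma^2}-1\Big|\ge\frac1{12}\Big(\sqrt{\frac tn}+\frac kn\Big)\Big)\ge\frac{e^{-t}}4.$$

(ii) Let $p+2k\ge n$. For any $\sigma_1,\sigma_2>0$ there are $k$-contaminations of the two corresponding models under which every regression-invariant estimator has the same distribution.

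*Proof:* (i) Compare $\sigma=1$ with $\sigma=\lambda=1+\delta$, where $0<\delta\le1$. No value of $s^2$ has relative error below $\delta/4$ in both models. Call a relative error of at least $\delta/4$ a failure.

For clean data, the Kullback–Leibler divergence of the first model from the second is $n(\log\lambda+(\lambda^{-2}-1)/2)\le n\delta^2$. For $\delta=\sqrt{t/n}$, the two probabilities of failure therefore sum to at least $e^{-t}/2$ (see [19], Lemma 2.6).

Next let $\delta=k/(2n)>0$. Since $f(x/\lambda)/\lambda\ge f(x)/\lambda$, the two samples can be coupled so that each coordinate differs with probability at most $\delta$. By Markov's inequality, at most $k$ coordinates differ with probability at least $1/2$. On this event, let the contamination turn the second sample into the first. Then the two probabilities of failure sum to at least $1/2$.

The larger of the two values of $\delta$ is at least $(\sqrt{t/n}+k/n)/3$, which proves (i).

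(ii) Let $I$ index $p$ linearly independent rows of $X$, forming the matrix $X_I$. For the given design, a regression-invariant estimator depends on $Y$ only through $z=Y-XX_I^{-1}Y_I$. We have $z=\sigma u$, where $u_I=0$ and the distribution of $u$ is free of the parameters. Changing $Y_i$ for $i\notin I$ changes only $z_i$.

Split the remaining $n-p$ rows into sets $J_1,J_2$ of size at most $k$, and let $\bar u$ be an independent copy of $u$. Under $\sigma_1$, alter the responses in $J_2$ so that $z_{J_2}=\sigma_2\bar u_{J_2}$. Under $\sigma_2$, alter those in $J_1$ so that $z_{J_1}=\sigma_1\bar u_{J_1}$. The resulting vectors $z$ have the same distribution. □

## Conclusions

For symmetric, strictly unimodal errors, the LWS scale estimator of [20] is $\sqrt n$-consistent exactly up to $p$ of order $\sqrt n$, whatever the design. After capping and calibration, the error is of order $n^{-1/2}+k/n$ for any known bounded error density, and the weights can be tuned to any proportions with $a_1+2a_2<1$. By Theorem 5, this range cannot be enlarged for regression-invariant estimators, and for normal errors the rate cannot be improved.

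As in [20], the parent d.f. $F$ has to be specified. The calibrated estimator uses the global infimum over $\beta$, and we make no claim about computing it efficiently. When $p$ is proportional to $n$ we obtain the rate but not a limit distribution.
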